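# The Exact Price of Compression in Two-Agent Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents hold smooth, strongly convex costs on $\mathbb R^M$ with condition number $\kappa$, and must minimize their sum by exchanging bits. We determine exactly how well they can do as $M\to\infty$, with no restriction on the protocol. Let $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. First, if each agent sends $R$ bits per coordinate per round, the minimax mean-square-deviation after $T$ rounds is $[1-(1-\gamma^2)(1-4^{-R})]^T$. Thus no finite rate attains the unquantized speed, in contrast with the single-worker case. Second, if $B$ bits per coordinate are spent over arbitrarily many rounds, the minimax mean-square-deviation is $2^{-(1-\gamma^2)B}$. The communication complexity is therefore of order $M\sqrt\kappa\log(1/\varepsilon)$, with an explicit sharp constant. Both limits are attained by inserting the damped differential compression step of the Adapt-Compress-Then-Combine (ACTC) strategy into Peaceman–Rachford splitting. The converse shows that, on a random quadratic instance, every protocol implicitly runs a recursion of the same form.

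## I. Introduction

Carpentiero, Matta and Sayed [1] introduced the ACTC strategy for learning over networks. Each agent applies an unbiased random compressor to its *innovation*, adds a *damped* multiple of the result to a state known to its neighbors, and continues from that quantized state alone. They found that compression slows learning without preventing it, and likened this to a coding theorem in Shannon's theory.

A coding theorem needs an exact rate and a converse over all schemes, questions that [1] does not consider. We prove such a theorem for a different problem, the communication complexity of two-agent convex optimization. There the ACTC update, at one particular damping, is exactly optimal.

### A. Communication Limits in Distributed Optimization

Tsitsiklis and Luo [2] asked how many bits two processors need to minimize a sum of convex functions. For smooth, strongly convex costs they obtained nearly matching bounds when $\kappa$ is treated as a constant. Korhonen and Alistarh [3] sharpened these bounds and extended them to many machines, leaving the dependence on $\kappa$ open. For fixed $\kappa$ and large $M$, the best lower bound we know for unrestricted protocols has order $M\log(1/\varepsilon)$. Accelerated compressed methods use about $M\sqrt\kappa\log(1/\varepsilon)$ bits [4].

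Lower bounds containing $\sqrt\kappa$ are known for restricted algorithms, whose iterates lie in prescribed linear spans [5] or whose messages pass through an adversarial compressor [6]. Unrestricted bounds of order $M^2$ are known for linear-algebraic problems whose conditioning deteriorates with $M$ [7], [8].

A second line of work fixes the rate per round. Lin, Kostina and Hassibi [9] showed that a single worker can attain the contraction factor $\max\{\sigma,2^{-R}\}$ in high dimension, where $\sigma$ is the factor of unquantized gradient descent. They also showed that momentum methods lose nothing above a finite rate. They left open what is attainable with several workers.

### B. Main Contributions

*— Exact speed at every rate.* Theorem 2 gives the optimal error for two agents, for every rate and every number of rounds. Quantization causes a strict loss at every finite rate.

*— Exact communication complexity.* Theorem 3 gives the optimal error for a total bit budget with unlimited interaction. It shows that the factor $\sqrt\kappa$ is necessary, and identifies the constant.

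*— A converse for arbitrary protocols.* We associate with any protocol a public state and an innovation, and show that they obey the energy balance of our strategy. The proof borrows the step-by-step disclosure used for pointer chasing [10], the pinning method [11], [12], and the entropy-power recursion of sequential source coding [13].

*— Scope.* The results concern two agents with shared randomness and unlimited local computation. The dimension tends to infinity first, as in the classical lower bounds for first-order methods.

**Notation.** When $k\in\{1,2\}$ denotes one agent, $\ell$ denotes the other. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Entropies $H$ and $h$ are in nats. "Bounded" means bounded uniformly in $M$. Implied constants may depend on any parameter except $M$. We write $X\approx Y$ if $X-Y\to0$ in probability as $M\to\infty$. For bounded variables this is equivalent to convergence in mean square.

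## II. Background

Agent $k$ knows a cost $J_k:\mathbb R^M\to\mathbb R$, and $w^\star$ minimizes $J_1+J_2$.

**Assumption 1 (Regularity).** Each $J_k$ is $\nu$-strongly convex with $\eta$-Lipschitz gradient, and $\kappa=\eta/\nu>1$. □

Set
$$
\mu=\frac1{\sqrt{\nu\eta}},\qquad \gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad x_k^\star=w^\star-\mu\nabla J_k(w^\star).
$$

**Assumption 2 (Normalization).** $\|w^\star\|^2+\mu^2\|\nabla J_1(w^\star)\|^2\le1$. □

Estimating $(w^\star,\nabla J_1(w^\star))$ by $(\hat w,\hat g)$ is equivalent to estimating $(x_1^\star,x_2^\star)$ by $(\hat x_1,\hat x_2)=(\hat w-\mu\hat g,\hat w+\mu\hat g)$. We use the primal-dual error
$$
\|\hat w-w^\star\|^2+\mu^2\|\hat g-\nabla J_1(w^\star)\|^2=\frac12\sum_k\|\hat x_k-x_k^\star\|^2. \tag{1}
$$
Assumption 2 says that the zero estimate has error at most one.

**Definition 1 (Protocols).** Each message is an arbitrary measurable function of the sender's cost, the earlier messages and shared randomness. The estimate is a function of the messages and the shared randomness.

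- In a *$(T,R)$-protocol*, the agents simultaneously send at most $MR$ bits each, in each of $T$ rounds.
- In a *$B$-protocol*, they send one bit at a time, and at most $MB$ bits in total. The past determines who speaks next. □

This covers two workers and a server with an unlimited downlink. We denote by $\mathsf{MSD}_M(T,R)$ and $\mathsf{MSD}_M(B)$ the infimum, over the respective protocols, of the worst-case expectation of (1) under Assumptions 1 and 2.

### A. Classical Peaceman–Rachford Strategy

The reflection $F_k=2\,\mathrm{prox}_{\mu J_k}-I$ maps $w+\mu\nabla J_k(w)$ to $w-\mu\nabla J_k(w)$. Since $\nabla J_1(w^\star)=-\nabla J_2(w^\star)$, we have
$$
x_k^\star=F_k(x_\ell^\star). \tag{2}
$$
Under Assumption 1, $F_k$ is $\gamma$-Lipschitz [14]. Peaceman–Rachford splitting [15] iterates (2).

## III. Peaceman–Rachford with Compressed Communication

### A. Compression Operators

As in [1], consider a randomized operator satisfying
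$$
\mathbb E\,Q(x)=x,\qquad \mathbb E\|Q(x)-x\|^2\le\omega\|x\|^2, \tag{3}
$$
with fresh randomness at each use. Starting from $q_{k,0}=0$, the agents run
$$
q_{k,i}=q_{k,i-1}+\zeta\,Q\big(F_k(q_{\ell,i-1})-q_{k,i-1}\big). \tag{4}
$$
This is the ACTC state update, with a reflection replacing the gradient step. Only the compressed innovation is sent, and both agents know both states exactly.

**Theorem 1 (Mean-Square Contraction).** For $\zeta=1/(1+\omega)$,
$$
\sum_k\mathbb E\|q_{k,i}-x_k^\star\|^2\le\Big(1-\frac{1-\gamma^2}{1+\omega}\Big)\sum_k\mathbb E\|q_{k,i-1}-x_k^\star\|^2 .
$$

*Proof:* See Appendix B. ∎

When $Q$ randomly drops its input, this is the familiar computation for randomized splitting methods [16].

### B. Spherical Quantizers

We use a random spherical code; see [17] for its use in gradient compression. The shared randomness supplies $2^b$ independent uniform unit vectors, with $b\ge1$. Given $x\ne0$, let $v$ be the one maximizing $\langle v,x\rangle$, and put $c_M=\mathbb E\langle v,x/\|x\|\rangle$. By symmetry $\mathbb Ev=c_Mx/\|x\|$. Hence
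$$
Q(x)=\|x\|\,v/c_M \tag{5}
$$
satisfies (3) with $1/(1+\omega)=c_M^2$.

## IV. Error Dynamics of an Arbitrary Protocol

### A. A Random Instance

Let $\Sigma$ be diagonal with entries $\pm1$ and $|\operatorname{tr}\Sigma|\le1$. Let $U_k=O_k\Sigma O_k^\top$, where $O_1,O_2$ are independent and Haar distributed on $SO(M)$. Each $U_k$ is symmetric and orthogonal. Fix a unit vector $u$, put $\beta=\sqrt{1-\gamma^2}$, and take
$$
F_k(x)=U_k(\gamma x+\beta u). \tag{6}
$$
This is the reflection of $J_k(w)=\frac12w^\top A_kw-b_k^\top w$. Here $A_k$ equals $\nu$ and $\eta$ on the $+1$ and $-1$ eigenspaces of $U_k$, respectively, and $b_k=\beta(I+\mu A_k)U_ku/(2\mu)$.

A *transcript* is a finite-valued function $G$ of $(U_1,U_2)$, given which $U_1$ and $U_2$ are independent. Appending a finite-valued function of $(G,U_k)$ gives another transcript and leaves the conditional law of $U_\ell$ unchanged. In particular, the messages of a deterministic protocol form a transcript.

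**Definition 2 (Hidden Vectors).** For a bounded random vector $z$ and a random variable $X$, let
$$
\operatorname{vis}(z\mid X)=\sup_y\mathbb E\langle y,z\rangle^2=\mathbb E\big\|\mathbb E[zz^\top\mid X]\big\|,
$$
where $y$ ranges over unit vectors that are functions of $X$. We call $z$ *hidden from $X$* if this quantity tends to zero. Equivalently, $\langle y,z\rangle\approx0$ for every bounded function $y$ of $X$. □

The square root of $\operatorname{vis}$ is a seminorm dominated by the $L^2$ norm. It does not increase when $X$ is replaced by a function of $X$.

The first lemma says that, after $O(M)$ bits, an agent's matrix still acts on hidden vectors like an unused random matrix.

**Lemma 1 (Fresh Copy).** Let $G$ be a transcript. On an enlarged probability space there is $U^\circ$, distributed as $U_k$ and independent of $(G,U_\ell)$, such that
$$
\mathbb E\|U_k-U^\circ\|_F^2\le\frac{32H(G)}{M-2}. \tag{7}
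$$
Moreover, for every bounded function $z$ of $(U_1,U_2)$,
$$
\mathbb E\|(U_k-U^\circ)z\|^2=O\Big(\sqrt{\operatorname{vis}(z\mid G,U_k)\,H(G)/M}\Big). \tag{8}
$$

**Lemma 2 (Pinning).** Let $G$ be a transcript with $H(G)=O(M)$. Agent $k$ can append $O(\sqrt M\log M)$ bits so that the new transcript $G'$ satisfies
$$
\mathbb E\max_{\|y\|=\|z\|=1}\operatorname{Var}(y^\top U_kz\mid G')=O(M^{-1/2}). \tag{9}
$$
These bits depend only on $U_k$ and on its conditional law given $G$.

*Proof of both lemmas:* See Appendix C. ∎

### B. The Public State

Split a deterministic protocol of $O(M)$ bits into a fixed number $T$ of stages. Each stage may contain any amount of interaction. After each stage, let both agents append the bits of Lemma 2, which the original protocol ignores.

Call the resulting transcripts $G_1,\dots,G_T$, and let $G_0$ be trivial. All of them satisfy (9) for both agents. For $G_0$ this follows from (12) in Appendix A.

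Define the *public state* as the solution of the averaged equations
$$
q_{k,i}=\mathbb E[U_k\mid G_i]\,(\gamma q_{\ell,i}+\beta u),\qquad k=1,2.
$$
The solution is unique, and $\|q_{k,i}\|,\|x_k^\star\|\le\beta/(1-\gamma)$. Define the error, innovation and increment by
$$
e_{k,i}=x_k^\star-q_{k,i},\qquad \delta_{k,i}=F_k(q_{\ell,i})-q_{k,i},\qquad d_{k,i}=q_{k,i}-q_{k,i-1}.
$$
Equations (2) and (6) give
$$
e_{k,i}=\delta_{k,i}+\gamma U_ke_{\ell,i}, \tag{10}
$$
$$
\delta_{k,i}=\delta_{k,i-1}-d_{k,i}+\gamma U_kd_{\ell,i}. \tag{11}
$$
Write $P_{k,i}=\|e_{k,i}\|^2$ and $S_i=(P_{1,i}+P_{2,i})/2$.

**Lemma 3 (Energy Transfer).**

(a) The vectors $e_{k,i}$ and $\delta_{k,i}$ are hidden from $(G_i,U_\ell)$. The vector $d_{k,i}$ is hidden from $(G_{i-1},U_\ell)$.

(b) We have $q_{k,0}\approx0$, $P_{k,0}\approx1$, and
$$
\|\delta_{k,i}\|^2\approx P_{k,i}-\gamma^2P_{\ell,i},\qquad \|d_{k,i}\|^2\approx P_{k,i-1}-P_{k,i}.
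$$

(c) Any two members of the family $\{u,d_{k,i}\}$ have inner product $\approx0$.

(d) For bounded estimates determined by $G_T$, the error (1) is at least $S_T$, and $\|\hat w-w^\star\|^2$ is at least $S_T/2$, up to terms $\approx0$.

*Proof:* See Appendix C. ∎

## V. Fundamental Limits

**Theorem 2 (Optimal Speed at Rate $R$).** For all $R>0$ and $T\ge1$,
$$
\boxed{\lim_{M\to\infty}\mathsf{MSD}_M(T,R)=\big[1-(1-\gamma^2)(1-4^{-R})\big]^T}
$$

*Proof:* See Appendices B and D. ∎

**Theorem 3 (Communication Complexity).** For all $B>0$,
$$
\boxed{\lim_{M\to\infty}\mathsf{MSD}_M(B)=2^{-(1-\gamma^2)B}}
$$

*Proof:* See Appendices B and E. ∎

Both theorems remain true when the costs are restricted to be quadratic. If only $\|\hat w-w^\star\|^2$ is charged, the same proofs place the lower and upper limits between one half of the stated value and the stated value.

### A. Insights from Theorems 2 and 3

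*— Compression is a multiplicative slowdown.* Without quantization, a round removes a fraction $1-\gamma^2$ of the error. At rate $R$ this fraction is multiplied by $1-4^{-R}$. The resulting mean-square factor is strictly larger than $\max\{\gamma^2,4^{-R}\}$, which is what the single-worker law of [9] would suggest.

*— Why two agents differ from one.* A single worker can keep iterating on unquantized values. With two agents, (11) shows that whatever one agent publishes reappears, scaled by $\gamma$ and rotated, in the other's innovation. It must then be described again.

*— The number of bits.* By Theorem 3, error $\varepsilon^2<1$ costs
$$
(1+o(1))\,\frac{(\sqrt\kappa+1)^2}{2\sqrt\kappa}\,M\log_2\frac1\varepsilon
$$
bits as $M\to\infty$. The optimum is approached by many rounds at vanishing rate.

## VI. Illustrative Example

For $\kappa=100$ we have $1-\gamma^2=40/121$. The table evaluates Theorem 2. Its last row counts the bits per coordinate, summed over both agents, needed for each halving of the root-mean-square error.

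| $R$ | $\to0$ | $1/2$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|---|
| Mean-square factor per round | $\to1$ | 0.835 | 0.752 | 0.690 | 0.671 |
| Bits per halving | 6.05 | 7.67 | 9.73 | 14.95 | 27.77 |

By Theorem 3, no protocol improves on the first column.

## VII. Conclusion

Damped differential compression with $\zeta=1/(1+\omega)$ attains the high-dimensional limits of two-agent strongly convex optimization, both per round and in total bits. The exact constants for more than two agents are not determined here, nor is the regime in which $\kappa$ or $1/\varepsilon$ grows with $M$.

## Appendix A: Collection of Background Results

*Random rotations.* In the Frobenius metric, $SO(M)$ has Ricci curvature $(M-2)/4$ [18]. The Bakry–Émery and Otto–Villani theorems [18], [19] then give two facts.

- Any law $\pi$ on $SO(M)$ can be coupled with Haar measure so that $\mathbb E\|O-O'\|_F^2\le8\,\mathrm{KL}(\pi\,\|\,\mathrm{Haar})/(M-2)$.
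- An $L$-Lipschitz function deviates from its mean by at least $t$ with probability at most $2e^{-(M-2)t^2/(8L^2)}$.

The map $O\mapsto U=O\Sigma O^\top$ is 2-Lipschitz, and $\mathbb EU=(\operatorname{tr}\Sigma/M)I$. Thus, for fixed unit vectors $y,z$,
$$
\mathbb P\big(|y^\top Uz|\ge t+1/M\big)\le2e^{-(M-2)t^2/32},\qquad \mathbb E(y^\top Uz)^2=O(1/M). \tag{12}
$$
The law of $Uz$ is invariant under rotations fixing $z$. Its component along $z$ has mean square $O(1/M)$, and its norm is one. Matching the directions orthogonal to $z$ therefore couples it with $g\sim\mathcal N(0,I/M)$ so that
$$
\mathbb E\|Uz-g\|^2=O(1/M). \tag{13}
$$

*Entropy power.* Fix $\epsilon\in(0,1)$, and let $Z\sim\mathcal N(0,\epsilon I/M)$ be independent of everything else. For finite-valued $G$, let $N(X\mid G)$ be the random variable that equals
$$
\frac{M}{2\pi e}\exp\Big(\frac2M\,h(X+Z\mid G=a)\Big)
$$
on $\{G=a\}$. It is unchanged when a function of $G$ is added to $X$. We use four properties.

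- **P1)** $N(X\mid G)\le\mathbb E[\|X\|^2\mid G]+\epsilon$.
- **P2)** If $Y$ takes at most $2^b$ values, then $\mathbb E\,N(X\mid G,Y)\ge4^{-b/M}\,\mathbb E\,N(X\mid G)$.
- **P3)** If $g\sim\mathcal N(0,I/M)$ is independent of $(X,G)$ and the scalar $s$ is a function of $G$, then $N(X+sg\mid G)\ge N(X\mid G)+s^2$.
- **P4)** If $\Delta^2=\mathbb E[\|X-X'\|^2\mid G]$, then $N(X\mid G)\le(1+\Delta/\sqrt\epsilon)^2N(X'\mid G)$.

P1 is the Gaussian maximum-entropy bound, and P3 is the entropy power inequality [20]. P2 follows from Jensen's inequality, since conditioning on $Y$ lowers entropy by at most $b\ln2$ on average.

P4 is a continuity estimate in the spirit of [21]. To prove it, condition on $G$ and take an independent $Z'\sim\mathcal N(0,tI/M)$. Then
$$
\begin{aligned}
h(X'+Z)+h(X-X'+Z')&\ge h(X+Z+Z')+h(X-X'+Z'\mid X+Z+Z')\\
&\ge h(X+Z)+h(Z'\mid Z+Z').
\end{aligned}
$$
The ratio of the two entropy powers is thus at most $(\Delta^2+t)(\epsilon+t)/(\epsilon t)$. For $\Delta>0$, choose $t=\Delta\sqrt\epsilon$. The case $\Delta=0$ is trivial.

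## Appendix B: Proof of Theorem 1 and of the Upper Bounds

Condition on the past, and put $a=q_{k,i-1}-x_k^\star$ and $\delta=F_k(q_{\ell,i-1})-q_{k,i-1}$. Since $\zeta^2(1+\omega)=\zeta$, property (3) yields
$$
\mathbb E\|a+\zeta Q(\delta)\|^2\le\|a\|^2+2\zeta\langle a,\delta\rangle+\zeta\|\delta\|^2=(1-\zeta)\|a\|^2+\zeta\|a+\delta\|^2.
$$
By (2), $\|a+\delta\|\le\gamma\|q_{\ell,i-1}-x_\ell^\star\|$. Summing over $k$ proves Theorem 1.

With (5), the step in (4) is $c_M\|\delta\|v$. The agent sends the index of $v$, together with $\|\delta\|$ rounded down to a multiple of $1/M$. Each step has length at most $\|\delta\|$, so $\max_k\|q_{k,i}-x_k^\star\|\le\sqrt2\cdot3^i$. The norm therefore needs $O(\log M)$ bits, leaving $b=MR-O(\log M)$ for the index. Rounding adds at most $1/M$ per round to the root-mean-square error.

For fixed $c\in(0,1)$, the cap $\{v:\langle v,u\rangle\ge c\}$ has measure $(1-c^2)^{M/2}e^{o(M)}$ [22]. If $c^2<1-4^{-R}$, the codebook meets this cap with probability tending to one. Hence $\liminf c_M^2\ge1-4^{-R}$, and Theorem 1 gives the upper bound in Theorem 2.

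A $(T,B/(2T))$-protocol can be run as a $B$-protocol. Letting $T\to\infty$ after $M\to\infty$ gives the upper bound in Theorem 3. ∎

## Appendix C: Proofs of Lemmas 1–3

*Proof of Lemma 1.* For each value of $G$, couple the conditional law of $U_k$ with its prior law as in Appendix A. Generate $U^\circ$ from $(G,U_k)$ through this coupling, using independent randomness.

Given $G$, the pair $(U_k,U^\circ)$ is independent of $U_\ell$, and the law of $U^\circ$ does not depend on $G$. Thus $U^\circ$ is independent of $(G,U_\ell)$. The average divergence is $I(O_k;G)\le H(G)$, which gives (7).

Given $(G,U_k,U^\circ)$, the expectation of $\|(U_k-U^\circ)z\|^2$ is at most
$$
\|U_k-U^\circ\|_F^2\,\big\|\mathbb E[zz^\top\mid G,U_k]\big\|.
$$
It is also at most the constant $4\sup\|z\|^2$. Taking the geometric mean of these bounds and applying Cauchy–Schwarz gives (8). ∎

*Proof of Lemma 2.* Put $G^0=G$. Given $G^j$, choose unit vectors $y,z$ maximizing $\operatorname{Var}(y^\top U_kz\mid G^j)$, by a fixed rule applied to the conditional law. Call the maximum $V_j$. Form $G^{j+1}$ by appending $y^\top U_kz$ rounded to a multiple of $1/M$.

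The matrices $\bar U^j=\mathbb E[U_k\mid G^j]$ form a martingale, and
$$
\mathbb E\|\bar U^{j+1}-\bar U^j\|_F^2\ge\mathbb E\big(y^\top(\bar U^{j+1}-\bar U^j)z\big)^2\ge\mathbb EV_j-M^{-2}.
$$
Let $n=\lceil\sqrt M\rceil$, so that $H(G^n)=O(M)$. Applying Lemma 1 to $G^n$,
$$
\sum_{j<n}\mathbb E\|\bar U^{j+1}-\bar U^j\|_F^2\le\mathbb E\|\bar U^n-\mathbb EU_k\|_F^2=\mathbb E\big\|\mathbb E[U_k-U^\circ\mid G^n]\big\|_F^2=O(1).
$$
Some deterministic $j<n$ therefore has $\mathbb EV_j=O(M^{-1/2})$. Take $G'=G^j$. ∎

*Proof of Lemma 3.* We first show that being hidden propagates through alternating products. Say that $z$ is *owned by $k$ over $G$* if:

- $G$ is a transcript with $H(G)=O(M\log M)$;
- $z$ is a bounded function of $(G,U_k)$;
- $\operatorname{vis}(z\mid G,U_\ell)=O(M^{-c})$ for some $c>0$.

Suppose this holds, and let $U^\circ$ be the fresh copy of $U_\ell$. By (8), $\mathbb E\|(U_\ell-U^\circ)z\|^2$ is polynomially small. Since $U^\circ$ is independent of $(G,U_k)$, (12) gives $\operatorname{vis}(U^\circ z\mid G,U_k)=O(1/M)$. Hence $\operatorname{vis}(U_\ell z\mid G,U_k)$ is polynomially small.

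Round the coordinates of $z$ to multiples of $1/M$, obtaining $\hat z$ with $\|z-\hat z\|\le M^{-1/2}$. The triple $(G,\hat z,U_k)$ carries the same information as $(G,U_k)$. Thus $U_\ell\hat z$ is owned by $\ell$ over $(G,\hat z)$, and the argument can be repeated.

It follows that each fixed term of $z,\ U_\ell z,\ U_kU_\ell z,\dots$ is hidden, alternately from $(G,U_\ell)$ and from $(G,U_k)$.

(a) Drop the index $i$. We have $\delta_k=(U_k-\mathbb E[U_k\mid G])(\gamma q_\ell+\beta u)$. By (9) and conditional independence, $\delta_k$ is owned by $k$ over $G$. Iterating (10),
$$
e_k=\delta_k+\gamma U_k\delta_\ell+\gamma^2U_kU_\ell\delta_k+\cdots. \tag{14}
$$
Every term is hidden from $(G,U_\ell)$, and the series converges uniformly. So $e_k$ is hidden from $(G,U_\ell)$. The claim for $d_{k,i}=e_{k,i-1}-e_{k,i}$ follows because $G_i$ determines $G_{i-1}$.

(b) In the squared norm of (10), the cross term is $2\gamma\langle U_k\delta_{k,i},e_{\ell,i}\rangle$. It is $\approx0$ because $U_k\delta_{k,i}$ is a function of $(G_i,U_k)$. In $e_{k,i-1}=d_{k,i}+e_{k,i}$, the cross term is $\approx0$ because $d_{k,i}$ is a function of $G_i$.

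Since $\|\mathbb EU_k\|\le1/M$, we have $q_{k,0}\approx0$ and $\|\delta_{k,0}\|^2\approx1-\gamma^2$. Solving $P_{k,0}-\gamma^2P_{\ell,0}\approx1-\gamma^2$ for $k=1,2$ gives $P_{k,0}\approx1$.

(c) We first show that $\langle e_{1,i},e_{2,i}\rangle\approx0$. Take one term of (14) for $e_1$, ending in $\delta_m$ say, and one term for $e_2$. Move the matrices of the first term across the inner product, using their symmetry. The resulting product still alternates, so we obtain a multiple of the inner product of $\delta_m$ with a term of $e_{3-m}$. That term is hidden from $(G,U_m)$, which determines $\delta_m$. Summing the series proves the claim.

Expanding $\langle e_{1,i-1},e_{2,i-1}\rangle$ and using (a) now gives $\langle d_{1,i},d_{2,i}\rangle\approx0$. Also $d_{k,i}$ is hidden from $G_{i-1}$, which determines $u$ and all earlier increments.

(d) By (a), $\|\hat x_k-x_k^\star\|^2\approx\|\hat x_k-q_{k,T}\|^2+P_{k,T}$. Likewise, $w^\star-\hat w$ is a function of $G_T$ plus $(e_{1,T}+e_{2,T})/2$, whose squared norm is $\approx S_T/2$. ∎

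*Reduction of the lower bounds to $\mathbb ES_T$.* Fix $s\in(0,1)$ and multiply $b_1,b_2$ by $s$, which multiplies each $x_k^\star$ by $s$. By Lemma 3(b), the scaled instance satisfies Assumption 2 with probability tending to one.

Run a given protocol on it, divide the estimates by $s$, and project them onto the ball of radius $\beta/(1-\gamma)$. Projection does not increase the error, and makes it bounded. Fix the shared randomness at a value whose mean error is no larger than the average.

By Lemma 3(d), the worst-case error of the original protocol is at least $s^2\,\mathbb ES_T-o(1)$. For $\hat w$ alone it is at least half of this. As $s$ is arbitrary, it suffices to bound $\liminf\mathbb ES_T$ from below for deterministic protocols on (6).

## Appendix D: Proof of the Lower Bound in Theorem 2

Take the rounds as stages and put $D=4^{-R}$. By the last assertion of Lemma 2, $G_i=(G_{i-1},Y_1,Y_2)$, where $Y_k$ is a function of $(G_{i-1},U_k)$ with at most $2^{MR+o(M)}$ values.

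Below, $a\gtrsim b$ means $\liminf_M(a-b)\ge-C\sqrt\epsilon$, with $C$ independent of $\epsilon$. All entropy powers that appear are bounded, by P1.

*Effect of the agent's own message.* The vector $\delta_{k,i-1}$ is a function of $(G_{i-1},U_k)$. Its law given $G_i$ is therefore its law given $(G_{i-1},Y_k)$. By P2,
$$
\mathbb E\,N(\delta_{k,i-1}\mid G_i)\gtrsim D\,\mathbb E\,N(\delta_{k,i-1}\mid G_{i-1}). \tag{15}
$$

*Effect of the other agent's message.* Round $\delta_{k,i-1}$ to a point $\hat\delta$ of an $\epsilon$-net of size $e^{O(M)}$. Apply Lemma 1 to the transcript $G'=(G_{i-1},Y_k,\hat\delta)$. The pair $(G',U_k)$ carries the same information as $(G_{i-1},U_k)$, from which $d_{\ell,i}$ is hidden. Hence $U_kd_{\ell,i}\approx U^\circ d_{\ell,i}$.

The matrix $U^\circ$ is independent of $(G',U_\ell)$, which determines $(G_i,\hat\delta)$ and thus $d_{\ell,i}$. By (13), there is $g\sim\mathcal N(0,I/M)$, independent of $(G_i,\hat\delta)$, such that
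$$
\mathbb E\big\|U_kd_{\ell,i}-\|d_{\ell,i}\|g\big\|^2\to0 .
$$
By (11), the conditional $L^2$ distance between $\delta_{k,i}+d_{k,i}$ and $\hat\delta+\gamma\|d_{\ell,i}\|g$ is at most $\epsilon$ plus a term $\approx0$. Applying P4, then P3, then P4 again,
$$
\mathbb E\,N(\delta_{k,i}\mid G_i)\gtrsim\mathbb E\,N(\delta_{k,i-1}\mid G_i)+\gamma^2\,\mathbb E\|d_{\ell,i}\|^2. \tag{16}
$$

*Closing the recursion.* Put $n_i=\frac12\sum_k\mathbb E\,N(\delta_{k,i}\mid G_i)$ and $s_i=\mathbb ES_i$. Equations (15) and (16), property P1 and Lemma 3(b) give
$$
n_i\gtrsim Dn_{i-1}+\gamma^2(s_{i-1}-s_i),\qquad (1-\gamma^2)s_i\gtrsim n_i .
$$
Let $m_i=n_i+\gamma^2s_i$. Then $s_i\gtrsim m_i$, and
$$
m_i\gtrsim Dm_{i-1}+\gamma^2(1-D)s_{i-1}\gtrsim\big[D+\gamma^2(1-D)\big]m_{i-1}.
$$
Since $\delta_{k,0}\approx\beta U_ku$, equation (13) and P4 give $n_0\gtrsim1-\gamma^2$, so $m_0\gtrsim1$. Letting $M\to\infty$ and then $\epsilon\to0$,
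$$
\liminf_M s_T\ge\big[D+\gamma^2(1-D)\big]^T=\big[1-(1-\gamma^2)(1-4^{-R})\big]^T. \qquad ∎
$$

## Appendix E: Proof of the Lower Bound in Theorem 3

Pad the protocol to $\lfloor MB\rfloor$ bits. Fix $T$, split the bits into $T$ stages of length at most $\lceil MB/T\rceil$, and put $\theta=6\sqrt{B/T}$.

*Step 1: Interaction within a stage has little effect.* Apply Lemma 1 to $G_{i-1}$. By Lemma 3(a), $U_kd_{\ell,i}\approx U^\circ d_{\ell,i}$, where $U^\circ$ is independent of $G_{i-1}$.

Given $G_{i-1}$, the pair $(d_{1,i},d_{2,i})$ has at most $2^{MB/T+o(M)}$ possible values. Since $36/32>\ln2$, a union bound in (12) shows that, with probability tending to one,
$$
|\langle d_{k,i},U^\circ d_{\ell,i}\rangle|\le\theta\|d_{k,i}\|\|d_{\ell,i}\|.
$$
Take the inner product of (11) with $d_{k,i}$, and use $\langle d_{k,i},\delta_{k,i}\rangle\approx0$. Up to a term $\approx0$,
$$
\langle d_{k,i},\delta_{k,i-1}\rangle\ge\|d_{k,i}\|\big(\|d_{k,i}\|-\theta\|d_{\ell,i}\|\big). \tag{17}
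$$

*Step 2: Progress forces an alignment.* Choose $\epsilon_M\to0$ so slowly that, with probability tending to one, all the vanishing terms in Lemma 3(b), Lemma 3(c) and (17) are at most $\epsilon_M^3$. Call this the good event.

An increment is *long* if its norm is at least $\epsilon_M$. For each value of $G_T$, apply Gram–Schmidt to $u$ followed by the long increments, obtaining orthonormal vectors $u$ and $v_{k,i}$. On the good event, for large $M$, this is possible and
$$
\big\|v_{k,i}-d_{k,i}/\|d_{k,i}\|\big\|=O(\epsilon_M).
$$
We discard the values of $G_T$ for which it is not possible.

Let $\mathcal Z_k$ be the span of $u$ and all the $v_{\ell,j}$. For a long increment $d_{k,i}$, let $c_{k,i}$ be the squared norm of the projection of $v_{k,i}$ onto
$$
\mathcal Z_k+U_k\mathcal Z_k+\operatorname{span}\{v_{k,j}:j<i\}. \tag{18}
$$
For the other increments put $c_{k,i}=0$.

On the good event, $\delta_{k,i-1}=U_k(\gamma q_{\ell,i-1}+\beta u)-q_{k,i-1}$ lies within $O(\epsilon_M)$ of (18). Dividing (17) by $\|d_{k,i}\|$ gives, for long increments,
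$$
\|d_{k,i}\|-\theta\|d_{\ell,i}\|\le\sqrt{c_{k,i}}\,\|\delta_{k,i-1}\|+O(\epsilon_M).
$$
This also holds trivially for the others. Put $p_i=\|d_{1,i}\|^2+\|d_{2,i}\|^2$. Since $a^2-\theta(a^2+b^2)\le(a-\theta b)_+^2$ for $a,b\ge0$, we get
$$
\|d_{k,i}\|^2\le c_{k,i}\|\delta_{k,i-1}\|^2+\theta p_i+o(1).
$$
By Lemma 3(b), on the good event,
$$
P_{k,i}\ge(1-c_{k,i})P_{k,i-1}+\gamma^2c_{k,i}P_{\ell,i-1}-\theta p_i-o(1),\qquad \sum_ip_i\le2+o(1). \tag{19}
$$

*Step 3: Alignment costs bits.* Fix a value of $G_T$, and with it all the vectors $v_{k,i}$. Regard the $c_{k,i}$ as functions of $U_k$, drawn from its *prior* law.

This law is invariant under conjugation by a uniform rotation fixing $\mathcal Z_k$ pointwise. To compute the joint law of the $c_{k,i}$, we may therefore hold $U_k$ fixed and take $(v_{k,i})_i$ to be a uniform orthonormal frame in $\mathcal Z_k^\perp$.

Given the earlier frame vectors, $v_{k,i}$ is uniform on the unit sphere of a space of dimension $M'\ge M-2T$. Its projection onto (18) is its projection onto a subspace of that space, of dimension $n\le T+1$. So $c_{k,i}$ is conditionally $\mathrm{Beta}\big(\frac n2,\frac{M'-n}2\big)$, or zero if $n=0$.

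Put $\lambda=M/2-2T-2$, so that $\frac{M'-n}2-\lambda\ge1$. For $n\ge1$, the conditional mean of $(1-c_{k,i})^{-\lambda}$ is the ratio of beta functions
$$
\frac{\mathrm B\big(\frac n2,\frac{M'-n}2-\lambda\big)}{\mathrm B\big(\frac n2,\frac{M'-n}2\big)}=O\big(M^{(T+1)/2}\big).
$$
As $U_1$ and $U_2$ are independent, $\mathbb E\prod_{k,i}(1-c_{k,i})^{-\lambda}\le M^{O(1)}$.

The product for the realized transcript is at most the sum of these products over the $2^{MB+o(M)}$ or fewer values of $G_T$. By Markov's inequality, with probability tending to one,
$$
L:=\sum_{k,i}\ln\frac1{1-c_{k,i}}\le2B\ln2+o(1). \tag{20}
$$

*Step 4: The best use of the budget.* Define $y_{k,0}=1$ and
$$
y_{k,i}=(1-c_{k,i})y_{k,i-1}+\gamma^2c_{k,i}y_{\ell,i-1}.
$$
The coefficients are nonnegative and sum to at most one. Hence (19) gives $P_{k,T}\ge y_{k,T}-2\theta-o(1)$. We claim that
$$
\tfrac12(y_{1,T}+y_{2,T})\ge e^{-(1-\gamma^2)L/2}. \tag{21}
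$$

Consider the variant in which each stage updates coordinate 1 first and coordinate 2 afterwards. Put $a_k=y_k-\gamma^2y_\ell$. Updating coordinate $k$ amounts to running the flow $\dot y_k=-a_k$ for time $-\ln(1-c_{k,i})$. Along this flow, $\dot a_k=-a_k$ and $\dot a_\ell=\gamma^2a_k$.

Thus $a_1,a_2$ stay positive, and each update decreases its coordinate. The second update of a stage therefore sees a smaller $y_1$ than it would in the simultaneous recursion. By monotonicity the variant lies below that recursion, so it suffices to prove (21) for the variant.

Let $\alpha=(1-\gamma^2)/(1+\gamma^2)$ and
$$
\Psi=\alpha\ln\sqrt{a_1a_2}+(1-\alpha)\ln\frac{a_1+a_2}2 .
$$
Along the flow for coordinate $k$,
$$
\dot\Psi=\frac\alpha2\Big[-1+\gamma^2\Big(\frac{a_k}{a_\ell}-\frac{4a_k}{a_k+a_\ell}\Big)\Big]\ge-\frac\alpha2(1+\gamma^2)=-\frac{1-\gamma^2}2,
$$
where we used $(a_k+a_\ell)^2\ge4a_ka_\ell$. Initially $\Psi=\ln(1-\gamma^2)$, and the total flow time is $L$. At the end, the arithmetic–geometric mean inequality gives
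$$
\Psi\le\ln\frac{a_1+a_2}2=\ln\frac{(1-\gamma^2)(y_1+y_2)}2 .
$$
This proves (21).

Combining (20) and (21), with probability tending to one,
$$
S_T\ge2^{-(1-\gamma^2)B}-12\sqrt{B/T}-o(1).
$$
Apply the reduction in Appendix C, let $M\to\infty$, and then let $T\to\infty$. ∎
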